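# Short Proofs and a Corrected Threshold for the Stability of Uncapped Greedy Peering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy peering protocol of Kiffer and Rajaraman, each of $n$ nodes repeatedly opens a random $d$-th outgoing connection, then drops the outgoing peer with the largest average distance to $m$ designated miners. Their main result classifies, for unbounded in-degree and four tie-breaking rules, when the whole network or its restriction to the miners can be stable. We give a short, self-contained proof of a corrected form of this classification.

A correction is needed. The original classification excludes stable networks with $m\ge 2d$ under LIFO or Global-Ordering tie-breaking, but we construct them whenever $m\le d(d+1)/2\le n$. This threshold is exact for $d\ge2$ and $n>2d^2$, apart from the single pair $(d,m)=(2,4)$. For the same two rules and $n>2d^2$, the edges among the miners can be stable exactly when there are at least $d/2$ non-miners. We also give a short potential argument for the known convergence results, which require $m\le d$ for the miners and $m<d$ for the whole network.

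## 1 Introduction

A node in a cryptocurrency network benefits from hearing about new blocks early. It therefore has a reason to try out new peers and discard slow ones. Kiffer and Rajaraman [KR] model this behavior by a protocol called *Single-Exploratory-Greedy*. A topology is *network-stable* if the protocol never changes it, and *miner-stable* if the protocol never changes the connections among the miners.

Their main result, summarized in [KR, Table 1], states when such topologies exist if in-degrees are unbounded. Its proof treats several ranges of $m$ by separate constructions and edge counts. We ask three questions:

1. Can the case analysis be replaced by a few common arguments?
2. How many miners can a stable network contain?
3. Is there an equally direct proof that small sets of miners lead to stability?

### 1.1 Our results

Throughout, in-degrees are unbounded and $d\ge2$. The table in [KR] has eight entries and cannot be proved as printed. We prove six entries as stated, supply a condition that the seventh leaves implicit, and refute and replace the eighth.

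- **Short proofs:** One topology gives every existence result for $m<2d$. One argument gives every impossibility result for Random and FIFO tie-breaking, and it weakens the hypothesis $n>2d^2$ to $n>d(d+1)/2$. See Section 4.2.
- **The threshold for network stability:** Lemma 4.8 of [KR] asserts that LIFO and Global-Ordering admit no network-stable topology when $m\ge2d$ and $n\gg d$. This is false for every $d\ge3$. *For $d\ge3$ and $n>2d^2$, such a topology exists if and only if $m\le d(d+1)/2$.* For $d=8$, the limit is thus 36 miners rather than 15. See Sections 4.2 and 4.3.
- **The condition for miner stability:** Lemma 4.5 of [KR] gives miner-stable topologies under these two rules for all $m$, with no stated condition on $n$. *Having $d/2$ non-miners is sufficient, and for $n>2d^2$ it is necessary.*
- **Reaching stability:** From any start, the miners almost surely form a stable clique if $m\le d$. Under LIFO or Global-Ordering, the whole network almost surely stabilizes if $m<d$. These results are from [KR]. In Section 4.4, a potential argument replaces their three inductions.

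## 2 Related Work

The model and the classification problem are due to Kiffer and Rajaraman [KR], and we know of no later proof or correction. Several of our ingredients come from their paper. The promotion of a node (Definition 3.3) is a variant of their Minimum-Score-Event. The stability of a miner clique, the shape of the topology in Proposition 4.6, and the miner-stability part of Proposition 4.7 are theirs. The schedule in Section 4.4 is essentially their clique-process.

The savings come from two sources. A local criterion (Lemma 4.2) makes our constructions immediate to verify, and a counting lemma (Lemma 4.4) drives the impossibility proofs. We use no result of [KR] in any proof. We do not revisit their results on Nash equilibria, diameters, or in-degree caps.

The protocol was inspired by Perigee, due to Mao et al. [M+]. Games in which each player has a fixed budget of links were studied by Laoutaris et al. [L+] with directed distances and by Ehsani et al. [E+] with undirected distances. In a matching model of peer selection, Gai et al. [G+] observed that the existence of a stable configuration depends on whether ties favor a new peer or a current one. The fact behind our counts, that $s$ nodes of out-degree $k$ span at most $ks$ edges, is the easy direction of Hakimi's orientation theorem [H].

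## 3 Model

Let $V$ be a set of $n$ nodes and $M\subseteq V$ a set of $m\ge1$ miners. Fix $d\ge2$, and put
$$k=d-1,\qquad T=\frac{d(d+1)}2,\qquad \mu=\frac{m-1}{m}.$$

A *topology* is the state of the network between rounds. It is a directed graph on $V$ without loops or pairs of opposite edges, in which every node has exactly $k$ out-neighbors. This requires $n\ge2d-1$, which we always assume.

We write $v\to w$ if $v$ points to $w$. A node *points into* a set if all its out-neighbors belong to that set. Two distinct nodes *miss* each other if neither points to the other. A node is *full* if it misses no node.

A round of **Single-Exploratory-Greedy** has three steps:

1. The nodes move one at a time. Each adds an edge to a random node that it currently misses, and is said to *probe* that node. A node that misses nobody on its turn does nothing.
2. Each node receives as its *score* its average distance to the miners in the resulting graph, with directions ignored.
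3. Each node that probed drops one of its $d$ outgoing edges, choosing an edge to a node of largest score.

**Definition 3.1 (Tie Breaker Rule).** Among tied edges, *LIFO* drops the newest, *FIFO* drops the oldest, and *Random* drops a uniformly random one. *Global-Ordering* drops the edge to the node that is lowest in a fixed ranking of $V$. This ranking is arbitrary.

**Definition 3.2 (Stability).** A topology is *network-stable* if, in every execution starting from it, the same pairs of nodes are adjacent at the end of every round as at the start. It is *miner-stable* if this holds for pairs of miners.

**Definition 3.3 (Promotion).** Suppose $v$ misses $w$. A round *promotes $w$ via $v$* if $v$ moves first and probes $w$, and then every other node that misses $w$ probes $w$. The remaining nodes move afterwards, in any legal way. In such a round $w$ becomes adjacent to all other nodes.

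*Conventions.* The order of moves is arbitrary in [KR], and stability refers to all orders. For probabilistic statements we draw the order uniformly in each round, in line with the simulations in [KR].

We number the nodes $1,\dots,n$ with the miners first. Under Global-Ordering, we number each of the two classes from highest rank to lowest. We write $[j]=\{1,\dots,j\}$.

Unless we say otherwise, "misses", "full" and "out-neighbor" refer to the start of a round. Scores always refer to step 2. We use the following fact throughout:

> A miner has score at least $\mu$, and a non-miner has score at least $1$. Equality holds if the node misses no miner. Each miner that it still misses at step 2 adds at least $1/m$ to this bound.

## 4 Theoretical Analyses

Table 1 shows the classification for large networks. Theorem 4.1 gives the precise range of each claim.

| Tie Breaker Rule | A miner-stable topology exists | A network-stable topology exists |
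|---|---|---|
| Global-Ordering/LIFO | iff $n-m\ge d/2$ (Props. 4.5, 4.6, 4.11) | iff $m\le d(d+1)/2$ (Props. 4.8, 4.10) |
| Random/FIFO | iff $m<2d$ (Props. 4.5, 4.7) | never (Prop. 4.7) |

**Table 1.** Stability with unbounded in-degree, for $d\ge2$ and $n>2d^2$. The upper right entry excludes $(d,m)=(2,4)$.

**Theorem 4.1 (Existence of Stable Topologies).** *Let $d\ge2$ and $n\ge2d-1$.*

*(a) Under Random or FIFO, a miner-stable topology exists if and only if $m<2d$. No network-stable topology exists if $m\ge2d$ or $n>T$.*

*(b) Under LIFO or Global-Ordering, a network-stable topology exists if $m<2d$ or $m\le T\le n$. A miner-stable topology exists in these cases, and also whenever $n-m\ge d/2$.*

*(c) Let $n>2d^2$. Under any of the four rules, miner stability requires $n-m\ge d/2$. If $(d,m)\ne(2,4)$, network stability requires $m\le T$.*

### 4.1 Three tools

Our first lemma is used to verify that a topology is stable. Call a node $v$ *settled* if it is full, or if each of its out-neighbors misses no miner and has a smaller number than every node that $v$ misses.

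**Lemma 4.2 (Edges That Are Kept).**

*(a) Under any rule, an edge between two miners that both miss no miner survives the round.*

*(b) Under LIFO or Global-Ordering, a settled node ends the round with its original out-edges. Hence a topology whose nodes are all settled is network-stable.*

*Proof.* (a) The head of the edge has score $\mu$. If the tail probes at all, it probes a non-miner, whose score is larger.

(b) A full node neither probes nor drops. Suppose a settled node probes $w$, and let $y$ be one of its out-neighbors. Then $y<w$, and $y$ has the least score possible for its class. If $y$ and $w$ are in different classes, then $y$ is the miner and has the smaller score. Otherwise $y$ has score at most that of $w$, and both rules decide a tie against $w$. So $w$ is dropped. ∎

The next lemma gives a necessary condition for stability.

**Lemma 4.3 (Rejected Probes).** *Suppose $v$ misses $w$. Assume that the topology is network-stable, or that it is miner-stable and $v,w\in M$. In any round in which $v$ probes $w$, each out-neighbor of $v$ has score at most that of $w$. Under Random or FIFO the inequality is strict.*

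*Proof.* Stability requires $v$ to drop $w$ with certainty, so $w$ has the largest score among its $d$ peers. In a tie, FIFO drops an older edge and Random may do so. ∎

The last tool holds in every topology.

**Lemma 4.4 (Counting).**

*(a) If every node outside a set $C$ points into $C$, then $|C|\ge d$.*

*(b) Let $C\subseteq X\subseteq V$ with $|C|=c$. Suppose at most $r$ non-adjacent pairs of nodes of $X$ meet $C$. Then*
$$(c-k)\,|X|\le \frac{c(c+1)}2+r.$$
*In particular, $|X|\le T+r$ when $c=d$.*

*Proof.* (a) The set $C$ is nonempty because $k\ge1$. Take $u\in C$. If $|C|\le k$, then $u$ points to some $x\notin C$. The $k$ out-neighbors of $x$ must lie in $C\setminus\{u\}$, which is too small.

(b) Exactly $c|X|-c(c+1)/2$ pairs in $X$ meet $C$. All but at most $r$ of them are edges, and $X$ spans at most $k|X|$ edges. ∎

### 4.2 Conditions for stability

The four propositions of this section prove parts (a) and (b) of Theorem 4.1. We begin with a single topology for the whole range $m<2d$.

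**Proposition 4.5 (Stability with Fewer Than $2d$ Miners).** *If $m<2d$, there is a topology that is miner-stable under every rule and network-stable under LIFO and Global-Ordering.*

*Proof.* Arrange the nodes of $[2d-1]$ on a circle, and let each point to the next $k$. Let every other node point to $[k]$.

The set $[2d-1]$ is a clique containing all the miners, so Lemma 4.2(a) gives miner stability. A node of this clique points into it and misses only nodes outside it. Any other node points to $[k]$ and misses only nodes outside $[k]$. Thus all nodes are settled, and Lemma 4.2(b) applies. ∎

With more miners, we attach them all to a core of $k$ miners. The core needs somewhere to send its own edges.

**Proposition 4.6 (Miner Stability with Enough Non-Miners).** *If $m\ge2d$ and $n-m\ge d/2$, there is a miner-stable topology under LIFO and Global-Ordering.*

*Proof.* Arrange $[k]$ on a circle, let each of its nodes point to the next $\lfloor (k-1)/2\rfloor$, and orient any remaining pairs in $[k]$ arbitrarily. Each node of $[k]$ needs at most $\lceil d/2\rceil$ further out-edges, and we send these to non-miners. Let every other miner point to $[k]$. Let every non-miner point to $k$ miners outside $[k]$.

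In any topology with these edges among the miners, the nodes of $[k]$ miss no miner and the other miners are settled. By Lemma 4.2, a round preserves the edges among the miners and leaves no new one. ∎

For Random and FIFO, no division into ranges of $m$ is needed.

**Proposition 4.7 (Instability under Random and FIFO).** *Under Random or FIFO, miner stability implies $m<2d$, and network stability implies $n\le T$.*

*Proof.* A promoted miner has score $\mu$, and no node has a smaller score. So the node $w$ in Lemma 4.3 cannot be a miner. In a miner-stable topology the miners therefore form a clique. This gives $\binom m2\le km$, that is, $m<2d$.

In a network-stable topology, the same observation shows that every miner is full. A node that is not full can then probe a non-miner, which has score $1$. By Lemma 4.3 its out-neighbors have score below $1$, so they are miners and hence full. By Lemma 4.4(a) there are at least $d$ full nodes. Lemma 4.4(b), with $X=V$ and $r=0$, gives $n\le T$. ∎

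Under the other two rules, network stability extends beyond $m<2d$.

**Proposition 4.8 (Network Stability with up to $T$ Miners).** *If $m\le T\le n$, there is a network-stable topology under LIFO and Global-Ordering.*

*Proof.* Split $\{d+1,\dots,T\}$ into sets $P_1,\dots,P_d$ with $|P_i|=d-i$. Give each node $k$ out-edges as follows:

- a node $i\in[d]$ points to $[i-1]\cup P_i$;
- a node of $P_i$ points to $[d]\setminus\{i\}$;
- a node outside $[T]$ points to $[k]$.

No two edges are opposite. The nodes of $[k]$ are full, and node $d$ misses no node of $[T]$. Since $M\subseteq[T]$, no node of $[d]$ misses a miner.

Each of $d,\dots,T$ points into $[d]$ and misses only nodes outside $[d]$. Each later node points to $[k]$ and misses only nodes outside $[k]$. Thus all nodes are settled. ∎

Since $T\ge2d$ for $d\ge3$, this contradicts [KR, Lemma 4.8]. For $d=3$, $m=6$ and any $n\ge6$, the topology is:

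| Node | 1 | 2 | 3 | 4 | 5 | 6 | each non-miner |
|---|---|---|---|---|---|---|---|
| Out-neighbors | 4, 5 | 1, 6 | 1, 2 | 2, 3 | 2, 3 | 1, 3 | 1, 2 |

The argument in [KR] uses the claim that a stable edge to a miner must end at a miner of score at most $1$. Here the edge $1\to4$ is stable, although node $4$ has average distance $7/6$ to the miners. The reason is that node $1$ is full, so it never probes or drops. This behavior of full nodes is part of the original protocol, and the proof of [KR, Lemma 4.7] relies on it.

### 4.3 Limits of stability

We now prove Theorem 4.1(c). In this section $n>2d^2$, and the rule is any of the four.

A node that misses just one other node has no choice of probe, so we account for such nodes first. Let $H$ be the set of nodes that miss at most one node. Then
$$|H|\le k,$$
since otherwise Lemma 4.4(b), with $X=V$ and $c=r=d$, would give $n\le T+d\le2d^2$.

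A *gap* is a pair of non-adjacent miners. It is *forced* if it meets $H$, and *free* otherwise. There are at most $k$ forced gaps. Let $A$ be the set of miners that belong to no free gap. Thus at most $k$ gaps meet $A$, and every miner outside $A$ misses a miner.

**Lemma 4.9 (Out-Neighbors Lie in $A$).** *Let $n>2d^2$ and $m>2d$, and suppose $v$ misses a miner $w$. Assume that the topology is network-stable, or that it is miner-stable and $v\in M$. Then $v$ points into $A$.*

*Proof.* We first show the following for all such $v$ and $w$:

> $(*)$ If $v\to y$, then $y$ is a miner, and $y$ belongs to no free gap except possibly $\{y,w\}$.

Promote $w$ via $v$. By Lemma 4.3, however the round is completed, $y$ has score $\mu$. So $y$ is a miner and is adjacent to all other miners at step 2.

Suppose $\{y,z\}$ is a free gap with $z\ne w$. If $y$ has not moved when the probes to $w$ are over, it still misses the same nodes as at the start. There are at least two of them, so let $y$ move next and probe a node other than $z$. In the same way, if $z$ has not moved, let it then probe a node other than $y$. Now $y$ still misses $z$ at step 2, a contradiction. This proves $(*)$.

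Suppose next that $v\to y$ and $y\notin A$. By $(*)$, the pair $\{y,w\}$ is the unique free gap containing $y$. We claim that every free gap contains $w$.

Let $\{x,w'\}$ be a free gap that does not. Then $x\ne y$. Also $x$ and $y$ are adjacent, since neither is in $H$ and $\{x,y\}$ is not a free gap. If $y\to x$, then $(*)$ applied to $y$ and $w$ excludes the free gap $\{x,w'\}$. If $x\to y$, then $(*)$ applied to $x$ and $w'$ excludes the free gap $\{y,w\}$. The claim follows.

Hence $M\setminus\{w\}$ contains at most $k$ gaps, and $\binom{m-1}2-k\le k(m-1)$. This rearranges to $(m-1)(m-2d)\le2k$, which is false for $m>2d$. ∎

**Proposition 4.10 (Upper Bound on the Number of Miners).** *If $n>2d^2$, $m>2d$, and a network-stable topology exists, then $m\le T$.*

*Proof.* If $|A|>d$, apply Lemma 4.4(b) to $d+1$ nodes of $A$, with $X=M$ and $r=k$. This gives
$$2m\le\frac{d^2+5d}2\le 2T+1,$$
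where the second inequality is equivalent to $(d-1)(d-2)\ge0$. So $m\le T$.

Assume now that $|A|\le d$. The set $W=M\setminus A$ has more than $d$ miners, and they all point into $A$ by Lemma 4.9. A non-miner is therefore adjacent to at most $k$ nodes of $W$. It misses a miner, so it too points into $A$. Consequently the nodes outside $A$ are pairwise non-adjacent, and $|A|=d$ by Lemma 4.4(a).

We claim that a node $x\in A$ that is not full points into $A$. If $x$ misses a miner, this is Lemma 4.9. Otherwise $x$ misses a non-miner $s$. Promote $s$ via $x$, so that $s$ has score $1$. Every node outside $A\cup\{s\}$ spends its probe on $s$. Hence each such node $t$ still misses all of $W\setminus\{t\}$ at step 2. That set has at least two miners, so $t$ has score greater than $1$. Lemma 4.3 excludes $x\to t$, proving the claim.

A node of $A$ that is not full thus points to all $k$ other nodes of $A$. Two such nodes would point to each other, so $A$ contains at least $k$ full nodes. These make up all of $H$, and so there are no forced gaps. Lemma 4.4(b), with $C=A$, $X=M$ and $r=0$, gives $m\le T$. ∎

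If $m>T$, then $m>2d$ unless $(d,m)=(2,4)$. This proves the assertion of Theorem 4.1(c) about network stability. The assertion about miner stability follows from the same lemma.

**Proposition 4.11 (Lower Bound on the Number of Non-Miners).** *If $n>2d^2$ and a miner-stable topology exists, then $n-m\ge d/2$.*

*Proof.* Suppose $n-m<d/2$. Then $m>2d^2-d/2\ge T+d>2d$. Lemma 4.4(b), with $X=M$ and $r=k$, shows that $|A|\le k$. By Lemma 4.9 the miners outside $A$ point into $A$. So $|A|=k$, and each of these miners points to all of $A$.

Of the $k^2$ out-edges of nodes in $A$, at most $\binom k2$ end in $A$, and none ends at another miner. At least $kd/2$ therefore end at non-miners. Each non-miner receives at most $k$ of them, so $n-m\ge d/2$, a contradiction. ∎

*The exceptional pair.* The case $(d,m)=(2,4)$ must be excluded from Theorem 4.1(c). Take the triangle $1\to2\to3\to1$, and let all other nodes point to $1$. Every node except $2$ is settled. Node $2$ points to $3$, whose score is at most $1$. A node probed by $2$ has score below $1$ only if it is miner $4$ and has become adjacent to $3$. In that case both $3$ and $4$ have score $\mu$. So this topology is network-stable under LIFO, although $m>T=3$.

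### 4.4 Reachable stability

When there are few miners, promotions also lead the network to a stable topology.

**Theorem 4.12 (Convergence with Few Miners).** *From any initial topology, the following hold with probability one.*

*(a) If $m\le d$, then under any rule the network reaches a miner-stable topology in which the miners form a clique.*

*(b) If $m<d$, then under LIFO or Global-Ordering it reaches a network-stable topology.*

*Proof.* The topology, together with the age order of each node's out-edges, is a finite Markov chain. It suffices to show that a topology of the required kind is reachable from every state.

Put $X=M$ in case (a) and $X=V$ in case (b). A node of $X$ with $d$ out-edges must point to a non-miner. It therefore never drops a miner of score $\mu$.

While some miner misses a node of $X$, promote the least such miner $w$. In that round the miners $1,\dots,w$ all have score $\mu$. None of them loses an incoming edge from $X$, and $w$ gains one. If $a_i$ counts the edges from $X$ to miner $i$, the vector $(a_1,\dots,a_m)$ thus increases lexicographically. After finitely many rounds, no miner misses a node of $X$. With Lemma 4.2(a), this proves (a).

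In case (b), all miners are now full. They stay full, since they never probe and nobody drops them. All non-miners have score $1$ from then on, and only non-miners are probed. Under LIFO every probe is dropped. Under Global-Ordering every change replaces an out-neighbor by one with a smaller number. So after finitely many changes we reach a topology that no round can change. ∎

## 5 Discussion

The number $d(d+1)/2$ appears under both kinds of tie-breaking for the same reason. With out-degree $d-1$, it is the largest size of a set in which $d$ nodes are each adjacent to all the others. Under Random and FIFO, network stability forces this configuration on the whole network, which bounds $n$. Under LIFO and Global-Ordering, the corresponding count is made among the miners, which bounds $m$.

We have not determined the exact conditions for LIFO and Global-Ordering when $n\le2d^2$. Nor have we classified the rankings that admit a network-stable topology when $(d,m)=(2,4)$. It would also be interesting to know whether the protocol reaches a stable network from every start when $d\le m\le d(d+1)/2$. Finally, our new stable networks depend on full nodes, so they do not settle the problem with in-degree caps.

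## References

[E+] S. Ehsani, S. Shokat Fadaee, M. Fazli, A. Mehrabian, S. Sadeghian Sadeghabad, M. Safari, and M. Saghafian. On a bounded budget network creation game. arXiv:1111.0554, 2011.

[G+] A.-T. Gai, D. Lebedev, F. Mathieu, F. de Montgolfier, J. Reynier, and L. Viennot. Acyclic preference systems in P2P networks. arXiv:0704.3904, 2007.

[H] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279(4):290–308, 1965.

[KR] L. Kiffer and R. Rajaraman. Stability of P2P networks under greedy peering (full version). arXiv:2402.14666, 2024.

[L+] N. Laoutaris, L. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. *Journal of Computer and System Sciences*, 80(7):1266–1284, 2014.

[M+] Y. Mao, S. Deb, S. Bojja Venkatakrishnan, S. Kannan, and K. Srinivasan. Perigee: Efficient peer-to-peer network design for blockchains. In *Proceedings of the 39th Symposium on Principles of Distributed Computing*, pages 428–437, 2020.
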